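# The Price of Masking Robustness at Low False Positive Rates: Minimax Outlier Identifiers for Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

An outlier identifier is usually required to have a false positive rate $\alpha$ well below the fraction $\varepsilon$ of contaminants it must withstand. It must then locate a contour in a part of the tail that the contaminants can erase. We determine the cost of this for arbitrary identifiers, when the ideal distribution is an unknown log-concave distribution on $\mathbb R^d$ and up to $\varepsilon N$ of the $N$ observations are replaced. The cost is the factor by which the volume radius of the nonoutlier region exceeds the smallest one possible when the distribution is known. For $\varepsilon$ bounded away from $1/2$, $N$ at least $d^2$ and at least a constant, and $\alpha\le\varepsilon+1/N$, the minimax factor has exact order
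$$1+\frac{\log(1/\alpha)}{\sqrt{p(d+p)}},\qquad p=\log\frac1{\varepsilon+1/N}.$$
An explicit affine invariant identifier with masking breakdown point at least $1/2$ attains this order. In the large sample limit, with $\alpha\le\varepsilon$, $d\to\infty$ and $\log(1/\varepsilon)=o(d)$, the factor tends to $1$ if and only if $\log(1/\alpha)=o(\sqrt{d\log(1/\varepsilon)})$. The main tool is a concentration inequality for log-concave distributions that strengthens Paouris' deviation inequality.

*AMS Subject Classification:* Primary 62G35; Secondary 62G15, 62C20, 52A23.

*Key words and phrases:* multivariate analysis; nonparametric; robust; outlier identification; log-concavity; concentration of measure.

## 1 Introduction

Setting an outlyingness threshold involves two demands. Few regular observations should be flagged, and contaminants in the sample should not be able to enlarge the nonoutlier region until it hides them. The second demand is *masking robustness*, studied under normal models by Davies and Gather [9] and Becker and Gather [2].

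Dang and Serfling [8] examined these demands for nonparametric, depth-based identifiers, taking the false positive rate small relative to the contamination level. Their halfspace and Mahalanobis spatial identifiers lose masking robustness as the threshold rises. Their Mahalanobis distance and projection identifiers do not, and they suggested that this is because these two estimate only location and scale. This raises two questions. How much of the trade-off is unavoidable for *every* identifier? When can a robust identifier follow the shape of the distribution as well as if it were known?

Some assumption is needed, since otherwise a tail that the contaminants can erase might be anywhere. We take the ideal distribution to be *log-concave*, an affine invariant nonparametric model that requires no symmetry. We measure a nonoutlier region by its volume, which is proportional to the chance of missing a contaminant drawn uniformly from a large set. In this setting Theorem 3.1 answers the first question up to constant factors. Theorem 3.2 answers the second, for large samples, by a necessary and sufficient condition.

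Minimum volume sets are treated by Polonik [26], and volume ratios in high dimension by Gao, Shan, Srinivas and Vijayaraghavan [15]. Depth contours have been extrapolated into the tails by extreme value methods (Einmahl, Li and Liu [10]) and by illumination (Nagy and Dvořák [23]). We know of no earlier minimax result for the present problem.

The closest results are concentration inequalities. Write $s=\log(1/\alpha)$ and $p=\log(1/\varepsilon)$, with $p\le s\le d$. Paouris' inequality [25], or the recently proved Kannan–Lovász–Simonovits (KLS) inequality [1], [3], leads to a volume radius factor of order $1+s/\sqrt d$. The inequality of Latała and Nayar [19] leads to $\sqrt{s/p}$. The correct order turns out to be $1+s/\sqrt{dp}$. For example, at $p=d^{1/3}$ and $s=d^{2/3}$ both earlier routes give $d^{1/6}$, while the correct factor is bounded.

The improvement comes from Theorem 4.1. This is a weakened form, with a Euclidean remainder, of the concentration inequality conjectured by Latała and Wojtaszczyk [20]. For subgaussian log-concave distributions a stronger result is given in [24], but the difficulty here comes from exponential tails.

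Section 2 gives preliminaries. Section 3 formulates the problem, states the results and proves the lower bound. Section 4 proves the concentration inequality, and Section 5 applies it to the identifiers.

## 2 Log-concave distributions

Let $B$ be the Euclidean unit ball and $\omega_d$ its volume. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Hilbert–Schmidt product and norm. We write $h$ for differential entropy, $D(\cdot\|\cdot)$ for relative entropy, and $W_2$ for quadratic Wasserstein distance. We often use the *entropy inequality*
$$E_\nu f\le D(\nu\|\mu)+\log E_\mu e^f .$$
The letters $c,C$ denote positive constants. They are universal in Sections 2 and 4. Elsewhere they may depend on a fixed bound $\varepsilon_0<1/2$ for the contamination level.

Let $X\sim G$ have a log-concave density $g$ on $\mathbb R^d$. We call $G$ *isotropic* if it has mean $0$ and covariance $I$. For $q\ge1$, the *centroid body* $Z_q$ is the symmetric convex body with support function $u\mapsto\|u'X\|_q=(E|u'X|^q)^{1/q}$. Marginals and convolutions of log-concave distributions are log-concave. We use the following known results.

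**(F1)** ([4], Chapter 2.) For $1\le p\le q$ we have $Z_p\subset Z_q\subset C(q/p)Z_p$. If $K$ is symmetric and convex with $G(K)=\theta$, then Borell's lemma gives $G((tK)^c)\le\theta((1-\theta)/\theta)^{(t+1)/2}$ for $t\ge1$. A univariate log-concave density of variance one is bounded by $1$ and gives mass at least $1/e$ to each side of its mean.

**(F2)** ([16]; [4], Section 9.2.) If $G$ is isotropic, $1\le p\le d$ and $t\ge1$, then $Z_p$ is covered by $\exp(Cd/t^2+C\sqrt{pd}/t)\le\exp(2Cd/t)$ balls of radius $Ct\sqrt p$.

**(F3)** (The slicing theorem, Klartag and Lehec [17].) We have $\sup g\le C^d(\det\operatorname{Cov}G)^{-1/2}$.

**(F4)** ([14].) We have $\operatorname{Var}(\log g(X))\le d$ and $h(G)\le d-\log\sup g$.

**(F5)** (Brascamp–Lieb, and [22].) If $g(x)e^{t|x|^2/2}$ is log-concave, then $\operatorname{Cov}G\le I/t$ and $G((A+rB)^c)\le e^{-tr^2/4}/G(A)$.

**(F6)** (Chen and Klartag [5], Theorem 1.5 and equation (23), using the kernel of Fathi [13].) An isotropic $G$ has a *Stein kernel*: a positive semidefinite matrix field $\tau$ with $E\|\tau(X)\|^2\le2d$ and
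$$E\,X'\Phi(X)=E\langle\tau(X),D\Phi(X)\rangle \tag{1}$$
for smooth compactly supported vector fields $\Phi$.

In [5], (F6) is proved for a weakly dense class of regular isotropic distributions $G_j$. A weak limit of the matrix measures $\tau_j\,dG_j$ gives the general case, since positivity and the $L^2$ bound pass to the limit. By a cutoff, (1) extends to smooth $\Phi\in L^2(G)$ whose derivative is bounded or positive semidefinite. In particular, $E\tau(X)=I$.

## 3 Minimax outlier identification

### 3.1 The problem

Let $d\ge2$, and let $X_1,\dots,X_N$ be independent observations from an unknown log-concave $G$. At most $\varepsilon N$ of them are replaced, by any rule, which may be randomized and may depend on $G$ and the sample. An *identifier* is a measurable rule assigning a *nonoutlier region* $R\subset\mathbb R^d$ to the altered sample. It may use $\varepsilon$ and $\alpha$. Its false positive rate is $G(R^c)$. If $G$ were known, the least possible volume at false positive rate $\alpha$ would be
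$$v_\alpha(G)=\min\{\operatorname{vol}A:\ G(A)\ge1-\alpha\}.$$

Let $\rho_{d,N}(\varepsilon,\alpha)$ be the infimum of those $\rho$ for which some identifier satisfies
$$G(R^c)\le\alpha\quad\text{and}\quad\operatorname{vol}R\le\rho^d\,v_\alpha(G) \tag{2}$$
with probability at least $0.9$, for every log-concave $G$ and every replacement rule. Clearly $\rho_{d,N}\ge1$. Put
$$\varepsilon_N=\varepsilon+\frac1N,\qquad s=\log\frac1\alpha,\qquad p=\log\frac1{\varepsilon_N},\qquad\kappa=\frac{s}{\sqrt{p(d+p)}}.$$
We also write $\rho_{d,\infty}=\limsup_{N\to\infty}\rho_{d,N}$. In statements about $\rho_{d,\infty}$, the quantities $p$ and $\kappa$ are defined with $\varepsilon$ in place of $\varepsilon_N$.

As in Theorem 3.1 of [8], *masking breakdown* with $k$ replacements means that the nonoutlier regions obtainable by $k$ replacements are not uniformly bounded. The *masking breakdown point* is the least such $k/N$.

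### 3.2 Two identifiers

Let $F$ be the empirical distribution of the altered sample, and $F_u$ its image under $x\mapsto u'x$. Let $\ell(u,\beta)$ be the length of a shortest closed interval of $F_u$-mass at least $1-\beta$, and put
$$P_\beta=\{x:\ |u'x|\le\ell(u,\beta)\text{ for all }u\}.$$
For a tolerance $\delta\in(0,1/2)$, define $p_\delta=\max\{1,\log(1/\delta)\}$ and the *tail body*
$$T=P_{\min\{2\delta,1/2\}}\cap p_\delta P_{1/2}.$$
This body records the most extreme quantiles that can still be trusted.

**Extended projection identifier.** Add a multiple of $T$ to a projection depth region:
$$R_1=\{x:\ |u'x-\operatorname{Med}F_u|\le\lambda\sqrt d\,\operatorname{MAD}F_u\text{ for all }u\}+\lambda\frac{s}{p_\delta}T .$$

**Minimum volume identifier.** Put
$$U=\lambda\kappa^{1/4}\sqrt d\,P_{1/2}+\lambda\kappa^{-1/2}\frac s{p_\delta}T,\qquad R_2=K+U,$$
where $K$ is any convex hull of $\lceil N/2\rceil$ sample points that minimizes $\operatorname{vol}(K+U)$. This adapts the minimum volume principle of Rousseeuw [27].

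Both regions are convex. The region $R_1$ is affine equivariant, and so is $R_2$ up to the choice among minimizers. In both cases $\lambda$ is a large constant depending only on $\varepsilon_0$. The tolerance $\delta$ is specified in Section 5.

### 3.3 Main results

**Theorem 3.1** *Fix $\varepsilon_0<1/2$. There are $c,C,N_0$, depending only on $\varepsilon_0$, such that for $d\ge2$, $N\ge\max\{d^2,N_0\}$, $0\le\varepsilon\le\varepsilon_0$ and $0<\alpha\le\varepsilon_N$,*
$$c(1+\kappa)\le\rho_{d,N}(\varepsilon,\alpha)\le C(1+\kappa).$$
*The identifier $R_1$ attains the upper bound, satisfying (2) with probability at least $1-e^{-\sqrt N}$. Its masking breakdown point is at least $1/2$ at every sample.*

**Theorem 3.2** *Fix $\varepsilon_0<1/2$, and let $0<\alpha\le\varepsilon\le\varepsilon_0$.*

*(i) If $\kappa\le1$, then $\rho_{d,\infty}(\varepsilon,\alpha)\le1+C\kappa^{1/12}$. For $\kappa$ below a positive constant, $R_2$ achieves this bound.*

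*(ii) Let $d\to\infty$, with $\varepsilon$ and $\alpha$ depending on $d$ and $\log(1/\varepsilon)=o(d)$. Then*
$$\rho_{d,\infty}(\varepsilon,\alpha)\to1\quad\text{if and only if}\quad\log(1/\alpha)=o\big(\sqrt{d\log(1/\varepsilon)}\big).$$

**Remark 3.1** (a) With 49% of a large sample replaced, any false positive rate $\exp(-o(\sqrt d))$ can be had at asymptotically no cost in volume radius. No identifier achieves this at rate $\exp(-c\sqrt d)$.

(b) The case $\varepsilon=0$ of Theorem 3.1 concerns clean data. It gives the cost of extrapolating to rates below $1/N$. For $N\le e^d$ this cost has order $1+\log(1/\alpha)/\sqrt{d\log N}$.

(c) A location and scale identifier with a fixed threshold does not attain the optimal order. Consider the population versions of the Mahalanobis distance and projection identifiers. For large $s$, a $G$ with one exponential coordinate forces the threshold to be at least $cs$. At the uniform distribution on a ball, the volume radius factor is then at least $cs/\sqrt d$. For $p\le d$ and $s\ge\sqrt{dp}$, this exceeds the optimum by a factor of order at least $\sqrt p$. □

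### 3.4 A lower bound for all identifiers

We attach an exponential tail to the normal distribution in an unknown direction, starting so far out that the replacements can conceal it.

**Lemma 3.1** *Let $\varepsilon_N\le1$ and $t^2=2\log(200/\varepsilon_N)$. If $s\ge2t^2$, then*
$$\rho_{d,N}(\varepsilon,\alpha)\ge16^{-1/d}\,\frac{\big((d-1-4\sqrt d)_++s^2/(4t^2)\big)^{1/2}}{\sqrt d+t}. \tag{3}$$

**Proof.** Let $G_0$ be $N(0,I)$ conditioned on $(\sqrt d+t)B$. For a unit vector $v$, let $G_v$ be standard normal on $v^\perp$, with an independent coordinate $w=v'x$ whose density is proportional to
$$e^{-w^2/2}\ \ (w\le t),\qquad e^{t^2/2-tw}\ \ (w\ge t).$$
All these distributions are log-concave and within total variation distance $e^{-t^2/2}$ of $N(0,I)$. Hence $G_0$ and $G_v$ are within $\varepsilon_N/100$ of each other.

Couple a sample from $G_v$ with a sample from $G_0$, point by point. By Markov's inequality, they differ in more than $\varepsilon N$ places with probability at most
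$$\frac{\varepsilon N+1}{100(\lfloor\varepsilon N\rfloor+1)}\le0.02 .$$
Otherwise a replacement rule can turn the first sample into the second.

Suppose that an identifier satisfies (2) with probability at least $0.9$, and apply it to clean data from $G_0$. For each $v$, it has $G_v(R^c)\le\alpha$ with probability at least $0.88$. By Fubini's theorem and Markov's inequality, with probability at least $0.76$ this holds for at least half of all directions $v$. Fix an outcome with this property for which also
$$\operatorname{vol}R\le\rho^d\omega_d(\sqrt d+t)^d .$$

Put $y=s/(2t)\ge t\ge3$. Define $\nu_v$ like $G_v$, but with $w$ uniform on $[y,2y]$. On this interval the density of $w$ under $G_v$ is at least $e^{t^2/2-s}/(2\sqrt{2\pi})\ge2\alpha/y$. Thus $G_v\ge2\alpha\nu_v$, and $\nu_v(R)\ge1/2$ for at least half of all $v$. The rotation invariant average $\bar\nu$ of the $\nu_v$ therefore has $\bar\nu(R)\ge1/4$.

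Under $\bar\nu$ we have $|x|^2=\chi^2_{d-1}+w^2$. Put $r_1^2=(d-1-4\sqrt d)_++y^2$. Chebyshev's inequality gives $\bar\nu(|x|<r_1)\le1/8$. Conditioning on $\chi^2_{d-1}$ shows that $|x|$ has density at most $r/y^2$ at $r$. Since $r_1^2\le2dy^2$, the density of $\bar\nu$ at radius $r\ge r_1$ is at most
$$\frac1{y^2d\,\omega_dr^{d-2}}\le\frac2{\omega_dr_1^d}.$$
Hence $\operatorname{vol}R\ge\omega_dr_1^d/16$, which gives (3). □

## 4 A concentration inequality

Throughout this section $G$ is isotropic and log-concave.

**Theorem 4.1** *Let $1\le s\le q$, and let $A$ be a closed set with $G(A)\ge\beta>0$. Then*
$$G\big(A+CZ_q+C\beta^{-1/2}rB\big)\ge1-2e^{-s},\qquad r=\sqrt{sd/q}+\big(d\min\{q,d\}\big)^{1/4}.$$

**Remark 4.1** Taking $A=2\sqrt dB$ and $q=s$ gives
$$G\big(C\sqrt dB+CZ_s\big)\ge1-2e^{-s}. \tag{4}$$
Paouris' inequality is (4) with $Z_s$ replaced by its circumscribed ball. That ball can have much larger volume than $Z_s$. When $s\ll q\ll d$, the remainder $r$ is $o(\sqrt d)$. □

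We decompose $G$ by Eldan's stochastic localization [11]. The main step, Lemma 4.2, shows that the components have relative entropy $O(q)$ except with probability $e^{-q}$. Lemmas 4.1 and 4.3 show that each such component is close to a translate of $G$ by a vector in $CZ_q$.

### 4.1 Distributions of small relative entropy

**Lemma 4.1** *Let $\nu$ be log-concave with $D(\nu\|G)\le q$, where $q\ge1$. Let $a$ be its mean and $\Sigma$ its covariance, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Then $a\in CZ_q$ and $\lambda_k\le C(1+q/k)^2$. If also $\Sigma\le I/t$, then for a universal $L_0$,*
$$\operatorname{tr}\Sigma\le C(d+qt^{-1/2}),\qquad\operatorname{tr}\Sigma^2\le C(d+qt^{-3/2}),\qquad\sum_{\lambda_k>L_0}\lambda_k\le Cqt^{-1/2}. \tag{5}$$

**Proof.** If $\|u'X\|_q=1$, then $\|u'X\|_j\le C(1+j/q)$ for all $j\ge1$, by (F1). Summing the exponential series gives $E\exp(cq|u'X|)\le e^{2q}$. The entropy inequality yields $|u'a|\le3/c$. Hence $a\in CZ_q$.

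Project $\nu$ and $G$ on the span of the first $k$ eigenvectors of $\Sigma$, obtaining $\nu_k$ and $G_k$. Then $G_k$ is isotropic and $D(\nu_k\|G_k)\le q$. Write the density of $G_k$ as $me^{-\psi}$, with $\psi$ convex and $\min\psi=0$. Dilation about a minimizer of $\psi$ gives
$$\int e^{-b\psi}\le b^{-k}/m,\qquad0<b\le1 .$$
With $b=1/2$, the entropy inequality gives $E_{\nu_k}\psi\le2(q+k)$. With $b=k/(k+q)$, we then have
$$h(\nu_k)\le bE_{\nu_k}\psi+\log\int e^{-b\psi}\le2k+k\log(1+q/k)-\log m .$$
Here $-\log m\le h(G_k)\le(k/2)\log(2\pi e)$. On the other hand, (F3) gives $h(\nu_k)\ge(k/2)\log\lambda_k-Ck$. The eigenvalue bound follows.

If $\Sigma\le I/t$, we obtain $\lambda_k\le C+\min\{1/t,Cq^2/k^2\}$. Comparing sums with integrals gives (5). □

### 4.2 The information in a noisy observation

Suppose that $G$ has compact support. Let $\theta_t=tX+W_t$, where $W$ is a Brownian motion independent of $X$, and let $(\mathcal F_t)$ be the filtration of $\theta$. The conditional law $G_t$ of $X$ given $\mathcal F_t$ has density proportional to $g(x)\exp(\theta_t'x-t|x|^2/2)$. Denote its mean by $a_t$ and its covariance by $\Sigma_t$, so that $\Sigma_t\le I/t$.

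We use the standard filtering identities (see [11], [18]). The process $\widetilde W_t=\theta_t-\int_0^ta_r\,dr$ is a Brownian motion generating $(\mathcal F_t)$, and
$$da_t=\Sigma_t\,d\widetilde W_t,\qquad\log\frac{dG_t}{dG}(x)=\int_0^t(x-a_r)'d\widetilde W_r-\frac12\int_0^t|x-a_r|^2dr. \tag{6}$$

**Lemma 4.2** *There are universal constants $M\ge1$ and $c_0\in(0,1)$ such that, for $1\le q\le c_0d$ and $t_0=q/d$,*
$$P\big(D(G_{t_0}\|G)>Mq\big)\le e^{-q}.$$

**Proof.** The process $D_t=D(G_t\|G)$ is continuous and starts at $0$. Let $\sigma$ be the smaller of $t_0$ and the first time that $D_t=Mq$, and let $\mathcal E=\{D_\sigma=Mq\}$. We may assume $P(\mathcal E)>0$. Put $Q=P(\cdot\mid\mathcal E)$ and $H=\log(1/P(\mathcal E))$. It suffices to show that $H\ge q$.

Since $d\widetilde W_t=dW_t+(X-a_t)dt$, equation (6) gives
$$\log\frac{dG_\sigma}{dG}(X)-\int_0^\sigma|X-a_t|^2dt=\int_0^\sigma(X-a_t)'dW_t-\frac12\int_0^\sigma|X-a_t|^2dt .$$
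The exponential of the right side has $P$-expectation at most one. Since $\mathcal E\in\mathcal F_\sigma$, the law of $X$ given $\mathcal F_\sigma$ is $G_\sigma$ under $Q$ as well. The entropy inequality therefore gives
$$Mq\le H+E_Q\int_0^\sigma|X-a_t|^2dt=H+E_Q[\sigma\operatorname{tr}\Sigma_\sigma]+E_Q\int_0^\sigma|a_\sigma-a_t|^2dt. \tag{7}$$
Up to time $\sigma$, the bounds (5) hold with $Mq$ in place of $q$. In particular,
$$\sigma\operatorname{tr}\Sigma_\sigma\le C(t_0d+Mq\sqrt{t_0}).$$

By Föllmer's form of Girsanov's theorem (see [21]), under $Q$ we can write $d\widetilde W_t=dW^Q_t+v_t\,dt$. Here $W^Q$ is a Brownian motion and $E_Q\int|v_t|^2dt\le2H$. For $t\le\sigma$,
$$a_\sigma-a_t=\int_t^\sigma\Sigma_r\,dW_r^Q+\int_t^\sigma\Sigma_rv_r\,dr .$$
For the first term, Itô's isometry and (5) give
$$E_Q\int_0^\sigma\Big|\int_t^\sigma\Sigma_r\,dW_r^Q\Big|^2dt=E_Q\int_0^\sigma r\operatorname{tr}\Sigma_r^2\,dr\le C(t_0^2d+Mq\sqrt{t_0}).$$
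For the second, the bound $\Sigma_r\le I/r$ and Hardy's inequality give
$$E_Q\int_0^\sigma\Big(\int_t^\sigma\frac{|v_r|}r\,dr\Big)^2dt\le4E_Q\int_0^\sigma|v_r|^2dr\le8H .$$
Substituting in (7), and using $t_0d=q$ and $t_0\le c_0$, we obtain
$$Mq\le17H+C_1q+C_1\sqrt{c_0}\,Mq,$$
where $C_1$ does not depend on $M$ or $c_0$. Choose $c_0$ with $C_1\sqrt{c_0}\le1/2$, and take $M=2(17+C_1)$. Then $H\ge q$. □

### 4.3 Comparison with a translate

The next lemma combines Stein kernels with the transport argument of Cordero-Erausquin [6]. Related stability estimates for convex bodies are due to Eldan and Klartag [12].

**Lemma 4.3** *Let $\nu$ be as in Lemma 4.1, with $\Sigma\le I/t$, and let $\nu^0$ be its centered version. Then*
$$W_2^2(\nu^0,G)\le C\big(\sqrt{qd}+qt^{-1/2}\big).$$

**Proof.** Let $\mu_1$ and $\mu_2$ be the convolutions of $G$ and $\nu$ with $N(0,\eta I)$, where $0<\eta\le1$. Then $D(\mu_2\|\mu_1)\le q$. Both densities are smooth and positive, so the Brenier map $S$ from $\mu_1$ to $\mu_2$ is a smooth diffeomorphism [7]. Let $Y_1\sim\mu_1$ and $Y_2=S(Y_1)$. The matrix $\Gamma=DS(Y_1)$ is positive definite, with eigenvalues $\gamma_i$.

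Write the density of $\mu_1$ as $e^{-V}$. Change of variables, convexity of $V$, and integration by parts give
$$q\ge E[V(Y_2)-V(Y_1)-\log\det\Gamma]\ge E\sum_i(\gamma_i-1-\log\gamma_i).$$
A cutoff justifies the integration by parts, since $\nabla V$ and $S$ are square integrable and $\operatorname{tr}\Gamma\ge0$.

Put $\Delta_1=(I-\Gamma)_+$ and $\Delta_2=(I-\Gamma^{-1})_+$. Both $(1-\gamma)_+^2$ and $(1-1/\gamma)_+^2$ are at most $2(\gamma-1-\log\gamma)$. Hence $0\le\Delta_j\le I$ and $E\|\Delta_j\|^2\le2q$.

Let $\bar Y_j=Y_j-EY_j$ and $\Lambda_j=\operatorname{Cov}Y_j$. Then $\bar Y_j$ has the Stein kernel $\tau_j=\Lambda_j^{1/2}\tilde\tau_j\Lambda_j^{1/2}$, where $\tilde\tau_j$ is the kernel (F6) of its isotropic version. Apply (1) to $S$ when $j=1$ and to $S^{-1}$ when $j=2$. Since $\tau_j\ge0$, this gives
$$E\,\bar Y_1'\bar Y_2\ge E\langle\tau_j,I-\Delta_j\rangle=\operatorname{tr}\Lambda_j-E\langle\tau_j,\Delta_j\rangle,\qquad j=1,2 .$$
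Adding the two inequalities,
$$E|\bar Y_1-\bar Y_2|^2\le E\langle\tau_1,\Delta_1\rangle+E\langle\tau_2,\Delta_2\rangle .$$

Let $L=L_0+2$. Split $\Lambda_j^{1/2}=J_-+J_+$ according to whether the eigenvalues of $\Lambda_j$ are at most $L$ or exceed $L$. Then $\tau_j\le2J_-\tilde\tau_jJ_-+2J_+\tilde\tau_jJ_+$, so
$$E\langle\tau_j,\Delta_j\rangle\le2L\sqrt{2d}\sqrt{2q}+2\operatorname{tr}J_+^2 .$$
The last trace vanishes for $j=1$. For $j=2$ it is at most $Cqt^{-1/2}$, by (5). Now let $\eta\to0$. □

**Proof of Theorem 4.1.** First suppose $q\ge c_0d$. The set $\{u:\|u'X\|_q=1\}$ has a $1/2$-net, in its own norm, with at most $5^d$ points. Markov's inequality at these points gives $G((2e^mZ_q)^c)\le5^de^{-mq}$. Taking $m=1+2/c_0$,
$$G\big((CZ_q)^c\big)\le e^{-q},\qquad q\ge\max\{1,c_0d\}. \tag{8}$$
By Markov's inequality, $A$ contains a point of norm at most $\sqrt{2d/\beta}$. Since $r\ge c\sqrt d$ in this case, the theorem follows.

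Now suppose $q<c_0d$. We may assume that $G$ has compact support. Indeed, the restrictions of $G$ to large balls converge to $G$ in total variation and in all moments, so the general case follows with larger constants.

Let $t_0=q/d$ and consider the event $D(G_{t_0}\|G)\le Mq$. On it, Lemma 4.1 gives $a_{t_0}\in CZ_q$. By Lemma 4.3, the centered version of $G_{t_0}$ is within $C(qd)^{1/4}$ of $G$ in $W_2$. Markov's inequality under an optimal coupling gives
$$G_{t_0}\big(a_{t_0}+A+C\beta^{-1/2}(qd)^{1/4}B\big)\ge\beta/2 .$$
Enlarge this set by the radius
$$2\sqrt{(s+\log(2/\beta))/t_0}\le C\beta^{-1/2}\sqrt{sd/q}.$$
By (F5), the enlarged set has $G_{t_0}$-mass at least $1-e^{-s}$. It lies in the nonrandom set named in the theorem. Since $G=EG_{t_0}$, Lemma 4.2 bounds the $G$-mass of the complement of that set by $e^{-s}+e^{-q}$. □

## 5 Performance of the identifiers

By affine equivariance we may take $G$ isotropic. Put $\delta_0=(\varepsilon_0+1/2)/2$ and $\beta_0=1/2-\delta_0$.

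### 5.1 The extended projection identifier

**Lemma 5.1** *Let $0<\delta\le\delta_0$, and suppose that $|F_u(J)-G_u(J)|\le\delta$ for all $u$ and all intervals $J$. Then, for unit vectors $u$,*
$$|\operatorname{Med}F_u|\le C,\qquad c\le\operatorname{MAD}F_u\le C,\qquad cB\subset P_{1/2}\subset CB,\qquad cZ_{p_\delta}\subset T\subset CZ_{p_\delta}.$$

**Proof.** An interval of $F_u$-mass at least $1/2$ has $G_u$-mass at least $\beta_0$, and so has length at least $\beta_0$ by (F1). By Chebyshev's inequality, $[-C,C]$ has $F_u$-mass exceeding $1/2$. These facts give the first three assertions.

We next show that, for intervals $J$,
$$G_u(J)\ge\max\{1-3\delta,\beta_0\}\quad\Longrightarrow\quad|J|\ge c\|u'X\|_{p_\delta}. \tag{9}$$
For $\delta\ge1/100$ this follows from $|J|\ge\beta_0$. For smaller $\delta$, the interval contains $0$ by (F1). Borell's lemma then gives $P(|u'X|>t|J|)\le e^{-p_\delta t/4}$ for $t\ge1$, and integration gives (9).

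Let $\beta=\min\{2\delta,1/2\}$. By (9), $cZ_{p_\delta}\subset P_\beta$. Conversely, $\beta-\delta\ge c\delta$. By Markov's inequality, the interval with endpoints $\pm C\|u'X\|_{p_\delta}$ therefore has $F_u$-mass at least $1-\beta$. Thus $P_\beta\subset CZ_{p_\delta}$. Since $Z_{p_\delta}\subset Cp_\delta B$, the same inclusions hold for $T$. □

**Proof of Theorem 3.1.** Take $N_0$ large enough that $\varepsilon_N\le1/2$.

*Lower bound.* In Lemma 3.1 we have $t^2\le Cp$. If $s\ge2t^2$, then (3) gives $\rho_{d,N}\ge c\kappa$. Otherwise $\kappa\le s/p\le C$. Together with $\rho_{d,N}\ge1$, this proves the lower bound.

*Choice of $\delta$.* By the Vapnik–Chervonenkis and bounded differences inequalities, with probability at least $1-e^{-\sqrt N}$ the clean empirical distribution differs from $G$ on all slabs and halfspaces by at most
$$C\sqrt{d/N}+N^{-1/4}\le C_2N^{-1/4}.$$
Take $\delta=\varepsilon+C_2N^{-1/4}$, which is at most $\delta_0$ for $N\ge N_0$. On this event Lemma 5.1 applies, whatever the replacements. Since $\varepsilon_N\le\delta\le C\varepsilon_N^{1/4}$, we have $cp\le p_\delta\le Cp$ and $p_\delta\le s+1$.

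*False positive rate.* By Lemma 5.1 and (F1), for large $\lambda$ the region $R_1$ contains $C\sqrt dB+CZ_{s+1}$. By (4), $G(R_1^c)\le2e^{-s-1}\le\alpha$.

*Volume.* With $\lambda$ now fixed, $R_1\subset C\sqrt dB+C(s/p_\delta)Z_{p_\delta}$. If $p_\delta\le d$, then (F2) gives
$$\operatorname{vol}R_1\le C^d\big(1+s/\sqrt{dp_\delta}\big)^d,$$
while (F3) gives $v_\alpha(G)\ge c^d$. This is the required bound.

Suppose that $p_\delta>d$. By (8) and (F3), $\operatorname{vol}Z_d\ge c^d$. By (F2), $\operatorname{vol}(\sqrt dB+Z_d)\le C^d$. A maximal packing therefore covers $\sqrt dB$ by $C^d$ translates of $Z_d\subset Z_{p_\delta}$. Since $s\ge p_\delta$,
$$\operatorname{vol}R_1\le(Cs/p_\delta)^d\operatorname{vol}Z_{p_\delta}.$$
As $g$ is log-concave, $v_\alpha(G)$ is attained by a convex set $K^*$. Since $\alpha\le\delta$, applying (9) to the projections of $K^*$ gives $Z_{p_\delta}\subset C(K^*-K^*)$. The Rogers–Shephard inequality gives $\operatorname{vol}(K^*-K^*)\le4^dv_\alpha(G)$. The volume radius factor is thus at most $Cs/p_\delta\le C\kappa$.

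*Masking breakdown.* With fewer than $N/2$ replacements in a fixed sample, $\operatorname{Med}F_u$, $\operatorname{MAD}F_u$ and $\ell(u,1/2)$ stay bounded, uniformly over unit vectors and replacements. Since $T\subset p_\delta P_{1/2}$, the regions $R_1$ stay uniformly bounded. □

### 5.2 The minimum volume identifier

To remove the constant factor, we must show that a Euclidean enlargement by $o(\sqrt d)$ costs only $e^{o(d)}$ in volume.

**Lemma 5.2** *For $0<r\le1$ there is a closed convex set $K_0$ with $G(K_0)\ge1-\beta_0$ and*
$$\log\operatorname{vol}(K_0+r\sqrt dB)\le h(G)+Cr^{1/3}d+C\sqrt d .$$

**Proof.** Put $\sigma=r^{2/3}$, $n=\lceil\sigma^{-1/2}\rceil$, and $c_i=(n+i)^{-2}$. Let $X,\xi_1,\xi_2,\dots$ be independent with law $G$, and let $\zeta$ be an independent standard normal vector. Define
$$Y_u=X+\sum_{i\ge1}c_i\xi_i+u\zeta,\qquad0\le u\le\sigma .$$
The vector $Y_0/(1+\sum c_i)$ is a convex combination of copies of $X$. Its expected value of $-\log g$, and hence its entropy, is at most $h(G)$. Thus $h(Y_0)\le h(G)+d\sqrt\sigma$.

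For $u>0$, write the density of $Y_u$ as $e^{-V_u}$. The matrix $H=\nabla^2V_u(Y_u)$ satisfies $0\le H\le u^{-2}I$, and the Fisher information of $Y_u$ is $J_u=E\operatorname{tr}H$. We have $E\,Y_u'\nabla V_u(Y_u)=d$. Each independent centered summand of $Y_u$ contributes a nonnegative amount to this expectation, because $\nabla V_u$ is monotone.

Let $m=\lceil u^{-1/2}\rceil\ge n$ and $\bar\tau=m^{-1}\sum_{i\le m}\tau(\xi_i)$. Applying (1) to $\xi_1,\dots,\xi_m$ gives
$$d\ge\sum_{i\le m}c_i^2E\langle H,\tau(\xi_i)\rangle\ge\frac{E\langle H,\bar\tau\rangle}{16m^3}.$$
Also $E\|\bar\tau-I\|^2\le d/m$ and $E\|H\|^2\le J_u/u^2$. Hence
$$J_u\le16m^3d+\sqrt{J_ud/(mu^2)},$$
which gives $J_u\le Cdu^{-3/2}$. De Bruijn's identity $\frac d{du}h(Y_u)=uJ_u$ now yields
$$h(Y_\sigma)\le h(G)+Cd\sqrt\sigma .$$

Let $V=V_\sigma$ and $K_0=\{V\le h(Y_\sigma)+\sqrt d/\beta_0\}$. Jensen's inequality and (F4) give
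$$E(V(X)-h(Y_\sigma))_+\le E(V(Y_\sigma)-h(Y_\sigma))_+\le\sqrt d ,$$
so $G(K_0)\ge1-\beta_0$. On $K_0$, (F4) also gives $|\nabla V|^2\le2\sigma^{-2}(V-\min V)\le Cd/\sigma^2$. Moving a point of $K_0$ by at most $r\sqrt d$ therefore increases $V$ by at most
$$Cd(r/\sigma+r^2/\sigma^2)\le Cr^{1/3}d .$$
Since $\operatorname{vol}\{V\le b\}\le e^b$ for every $b$, the lemma follows. □

**Proof of Theorem 3.2.** (i) By Theorem 3.1 we may assume that $\kappa$ is below a small constant. Since $s\ge p\ge\log2$, we then have
$$p\le2\kappa^2d,\qquad s\le2\kappa\sqrt{dp}\le3\kappa^2d,\qquad\sqrt d\le C\kappa d. \tag{10}$$

Take $\delta=\min\{2\varepsilon,\delta_0\}>\varepsilon$, so that $cp\le p_\delta\le Cp$. For fixed $d$, isotropic log-concave densities are uniformly bounded and uniformly tight. The convex subsets of a ball have finite bracketing numbers in Lebesgue measure. The law of large numbers over convex sets therefore holds uniformly in $G$. For all large $N$, with probability at least $0.9$, we thus have $|F(K')-G(K')|\le\delta$ for every convex $K'$, whatever the replacements. We work on this event.

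*False positive rate.* The selected hull $K$ has $G(K)\ge\beta_0$. Apply Theorem 4.1 with $A=K$, with $s+1$ in place of $s$, and with $q=(s+1)\kappa^{-1/2}$. By (10), its remainder is at most $C\kappa^{1/4}\sqrt d$. By (F1), $Z_q\subset C\kappa^{-1/2}(s/p_\delta)Z_{p_\delta}$. Lemma 5.1 now gives $G(R_2^c)\le\alpha$ for large $\lambda$.

*Volume.* Apply (F2) with $t=\kappa^{-1/4}$. With Lemma 5.1 and (10), this shows that $U$ is covered by $\exp(C\kappa^{1/4}d)$ balls of radius $r\sqrt d$, where $r=C\kappa^{1/4}\le1$. The set $K_0$ of Lemma 5.2 has $F(K_0)\ge1/2$, so it contains one of the competing hulls. Therefore
$$\log\operatorname{vol}R_2\le\log\operatorname{vol}(K_0+U)\le h(G)+C\kappa^{1/12}d .$$
By (F4), the set where $g\le e^{-h(G)+2\sqrt d}$ has mass at least $3/4$. Any set of mass at least $1/2$ meets it in mass at least $1/4$. Hence $v_\alpha(G)\ge e^{h(G)-2\sqrt d}/4$. Together with (10), this proves (i).

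(ii) Sufficiency follows from (i). For necessity, suppose that $s\ge b\sqrt{dp}$ along a subsequence, where $b>0$ and $p=\log(1/\varepsilon)$. In Lemma 3.1 we have $t^2\le Cp=o(d)$ for every $N\ge2$. Thus $s\ge2t^2$ eventually, and (3) gives
$$\liminf\rho_{d,\infty}\ge\sqrt{1+cb^2}>1$$
along that subsequence. □

## 6 Conclusions and comments

In the log-concave model, a low false positive rate need not reduce the masking breakdown point. It does enlarge the nonoutlier region, and Theorem 3.1 gives the unavoidable order of this enlargement. The lower bound is established on clean data, so the price is paid even when no contaminants are present.

For a fixed contamination level, robust location and scale suffice to attain the optimal order. This supports the explanation offered in [8]. At smaller contamination levels the trustworthy tail quantiles carry further information, which $R_1$ uses. When $\kappa\to0$ and the sample is large, $R_2$ has asymptotically the volume radius of the best region for the true distribution.

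The results have several limits. The exponent $1/12$ in Theorem 3.2(i) is not claimed to be sharp, and (3) yields only a cost of order $\kappa^2$ for small fixed $\kappa$. Theorem 3.2 gives no useful bound on the sample size. The dependence of the lower bound on $\varepsilon$ uses replacement contamination, and we do not claim it for mixture contamination. Finally, we give no efficient algorithm for either identifier.
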